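# Sampler-Robust Certificates beyond the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampler-Robust Optimization (SRO) scores a decision by its worst simulated loss over generators near a learned one. Zhang and Li (2026) showed that this score, computed from $N$ latent draws, bounds the true loss up to an error of order $N^{-1/2}$ multiplied by the square root of the entropy of the decision class. We remove the entropy and improve the rate whenever Gaussian noise enters the generator through a perturbable affine layer. For latent dimension $k\ge60$, the error is at most $(\log N)^{27k}/N$ for large $N$. In every smaller dimension it is $o(N^{-1/2})$. These bounds hold simultaneously for all decisions and all measurable losses of at most quadratic growth in the noise. No exponent larger than one is valid for all perturbation margins. We also give an explicit entropy-free certificate for every $N$ and $k$.

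## 1 Introduction

A decision computed from a generative model is usually selected and scored on the same simulated batch. The score can be optimistic because the model is wrong, and also because the optimizer has exploited the batch. Zhang and Li (2026) introduced SRO to address both effects by maximizing the simulated loss over a ball of generator parameters. Their main theorem assumes coverage of the true law and Lipschitz continuity in the decision, the outcome and the noise. It states that, with probability at least $1-\delta$, every decision $\omega$ satisfies

$$
J^\star(\omega)\le \hat U_N(\omega)+L_yL_z\sqrt{\frac{2(\log N_{\mathcal W}(\varepsilon)+\log(1/\delta))}{N}}+2L_\omega\varepsilon-\bar\mu(\rho). \tag{1.1}
$$

Here $J^\star$ is the true objective, $\hat U_N$ is the empirical worst-case objective, $N_{\mathcal W}(\varepsilon)$ is a covering number of the decision set, and $\bar\mu(\rho)$ is the smallest population slack over all decisions.

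The slack cannot be observed, and it vanishes if even one decision is riskless. Without it, (1.1) carries the usual error of a sample average. We ask whether the worst-case operation itself reduces that error.

Stronger guarantees are known for Wasserstein ambiguity sets. Mohajerin Esfahani and Kuhn (2018) certify all losses by making the ball contain the true law. Gao (2023) obtains a residual $\tilde O(1/N)$, and Azizian et al. (2023) and Le and Malick (2024) obtain no residual, at radii governed by the complexity of the loss class. In these results the adversary moves every scenario separately. An SRO adversary applies one parameter change to the whole batch, so they do not transfer. The follow-up of Zhang, Li and Jin (2026) analyzes a Sinkhorn constraint at the population level and optimization on a fixed batch. We know of no earlier improvement of (1.1).

Our starting point is that a change in the generator's first layer applies an affine map to the latent batch. Although these maps have only $k^2+k$ parameters, a suitable batch-dependent mixture of them cancels almost all simulation error, for all losses at once.

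**Contributions.**

- We prove a certificate with error $\tilde O(1/N)$ for $k\ge60$ and $o(N^{-1/2})$ for every $k$. It requires no covering number and no continuity of the loss.
- For Lipschitz losses, we prove a certificate valid at every sample size, in which an explicit constant replaces the entropy of the decision class.
- We show that the exponent one, an assumption on the perturbations, and an exponential dependence on $k$ are each unavoidable in a precise sense.

## 2 Sampler-Robust Optimization with an Affine Margin

### 2.1 Formulation

We fix the context and omit it from the notation. The latent law is $\gamma=\mathcal N(0,I_k)$, and $z_1,\dots,z_N$ are independent draws from it. For a generator $G_\theta$, a loss $f$ and a decision $\omega$ in an arbitrary set $\mathcal W$, put

$$
h_{\theta,\omega}(z)=f(\omega,G_\theta(z)),\qquad J_\theta(\omega)=\int h_{\theta,\omega}\,d\gamma .
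$$

The true objective $J^\star=J_{\theta^\star}$ is assumed finite. Let $\Theta_\rho$ be the closed ball of radius $\rho$ around the fitted parameter $\hat\theta$. The SRO objective and the slack are

$$
\hat U_N(\omega)=\sup_{\theta\in\Theta_\rho}\frac1N\sum_{i=1}^N h_{\theta,\omega}(z_i),\qquad
\mu(\omega,\rho)=\sup_{\theta\in\Theta_\rho}J_\theta(\omega)-J^\star(\omega),
$$

and $\bar\mu(\rho)=\inf_\omega\mu(\omega,\rho)$. *Coverage at radius $\rho$* means that some parameter in $\Theta_\rho$ generates the true law. It implies $\mu(\omega,\rho)\ge0$.

### 2.2 Affine worst-case samplers

For $0<r\le1$, let

$$
\mathcal T_r=\{z\mapsto Az+b:\ \|A-I\|_{\rm op}\le r,\ |b|\le r\sqrt k\}.
$$

We say that $\Theta_{\rho_0}$ has *affine margin $r$* in $\Theta_\rho$ if, for all $\theta\in\Theta_{\rho_0}$ and $T\in\mathcal T_r$, some $\theta'\in\Theta_\rho$ satisfies $G_{\theta'}=G_\theta\circ T$.

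Standard architectures have this property. Suppose $G_\theta(z)=F_\psi(Wz+c)$, where $\theta=(W,c,\psi)$ carries the Euclidean norm and $W,c$ are unconstrained. Take $\theta'=(WA,\,c+Wb,\,\psi)$. Then $\|\theta'-\theta\|\le\sqrt{2k}\,r\|W\|_{\rm op}$. Hence every $\rho_0<\rho$ has the positive margin

$$
r=\min\Big\{1,\ \frac{\rho-\rho_0}{\sqrt{2k}\,(\|\hat W\|_{\rm op}+\rho_0)}\Big\}. \tag{2.1}
$$

**Probabilistic guarantee.** Appendix A contains the precise statements and their proofs.

**Theorem 2.1 (Informal).** *Suppose there is an affine margin and the losses grow at most quadratically in the noise. With high probability, all decisions satisfy*

$$
J^\star(\omega)\le\hat U_N(\omega)+O(\epsilon_N)-\mu(\omega,\rho_0),
$$

*where $\epsilon_N=\tilde O(1/N)$ for $k\ge60$ and $\epsilon_N=o(N^{-1/2})$ for every $k$.*

Under (2.1), the slack can be dropped whenever a parameter generating the true law lies in the open ball of radius $\rho$. The certificate then has the same left side and the same SRO objective as (1.1), with a faster rate. For $k\ge60$ and fixed $r$, accuracy $\epsilon$ needs $\tilde O(1/\epsilon)$ scenarios, whereas (1.1) needs at least order $1/\epsilon^2$.

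Our slack is specific to the decision, but it is taken at the inner radius $\rho_0$. Proposition A.3 shows that a faster rate is impossible with the slack at $\rho$ itself.

**Three regimes of the budget $N$.**

1. *Small $N$.* Below $\frac14(9r)^{-k}$ draws, the margin alone gives no accurate certificate for all Lipschitz losses.
2. *Moderate $N$.* The error for Lipschitz losses is at most of order $\sqrt{k(10/r)^k/N}$, whatever the decision class.
3. *Large $N$.* The error falls below the Monte Carlo rate.

The threshold for the third regime in our proof is extremely large, so that result concerns rates. For a small decision class and a practical budget, (1.1) can be numerically better.

## 3 Constructing the Adversary

A worst case is at least as large as any average over admissible perturbations, a step also used by Foret et al. (2021). It therefore suffices to find a random $T\in\mathcal T_r$, whose law depends on the batch, such that $Tz_I$ is nearly Gaussian for a uniform index $I$.

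**A batch-independent mixture.** Stopped Brownian motion writes a Gaussian as a compactly supported location-scale mixture of Gaussians. Nguyen and Nguyen (2026) use this representation to study identifiability. Combined with a variance bound for smoothed empirical measures, as in Goldfeld et al. (2020), it gives our explicit certificate.

**A batch-dependent mixture.** For the fast rate, we cancel every Hermite moment of the error up to degree of order $(\log N)^2$.

1. Reweighted Gaussian shifts remove the low-degree, nearly radial error.
2. Reweighted small rotations replace the error at high angular frequencies by a prescribed pattern. This is possible because the error is random and spread over many directions.
3. A stopped Brownian shift follows. The pattern is chosen as a function of this shift, so that it cancels the remaining nearly radial error.

Moment matching (Glasserman, 2004) and randomly rotated integration rules (Genz and Monahan, 1998) are classical. The cancellation in the last two stages is the new ingredient. The mixture is only a device in the proof, and the SRO problem is unchanged.

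## 4 Application to Portfolio Optimization

Zhang and Li use a quadratic utility on the simplex, a Euclidean parameter ball, and a decoder that feeds eight Gaussian coordinates into an affine layer followed by a ReLU. The quadratic loss is not globally Lipschitz on the unbounded outputs, so (1.1) does not directly cover this model.

Our theorem does cover it. The margin is given by (2.1), and the loss grows at most quadratically in $z$, uniformly over the simplex and the parameter ball. The error is therefore $o(N^{-1/2})$.

One may also append 52 latent coordinates whose nominal weights are zero but can be perturbed. This enlarges the adversary's family, preserves the nominal law and coverage, and gives the rate $\tilde O(1/N)$. As in (1.1), the guarantee concerns the exact inner supremum.

## 5 Conclusion

When the adversary can perturb the layer that receives the noise, the SRO certificate needs no control of the decision class and converges faster than a sample average. The threshold $k\ge60$ is not optimized. We leave open whether the rate $\tilde O(1/N)$ holds in every dimension without padding. For $k\ge60$ and a fixed margin $r<1$, the exact exponent lies between $1$ and $(1+r)^2$.

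# Appendix A. Formal Guarantees and Proofs

## A.1 Assumptions and setup

Fix $0\le\rho_0\le\rho$ and $0<r\le1$. All losses are Borel in $z$. We use two assumptions.

- **(S) Affine margin.** $\Theta_{\rho_0}$ has affine margin $r$ in $\Theta_\rho$.
- **(G) Growth.** $|h_{\theta,\omega}(z)-h_{\theta,\omega}(0)|\le\Lambda(1+|z|^2)$ for all $z$, $\omega$ and $\theta\in\Theta_{\rho_0}$.

The Lipschitz assumptions of Zhang and Li imply (G) with $\Lambda=L_yL_z/2$.

Let $\hat\gamma_N$ be the empirical measure of the batch. Write $\nu(h)=\int h\,d\nu$, and let $\|\nu\|$ be the total variation norm. Define

$$
\operatorname{gap}(h)=\gamma(h)-\sup_{T\in\mathcal T_r}\hat\gamma_N(h\circ T).
$$

The gap is positively homogeneous and unchanged by adding constants. By (S), $J_\theta(\omega)\le\hat U_N(\omega)+\operatorname{gap}(h_{\theta,\omega})$ for $\theta\in\Theta_{\rho_0}$. Taking the supremum gives

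$$
J^\star(\omega)\le\hat U_N(\omega)+\sup_{\theta\in\Theta_{\rho_0}}\operatorname{gap}(h_{\theta,\omega})-\mu(\omega,\rho_0). \tag{A.1}
$$

We rely on the following known facts.

**(T1) Concentration.** Let $Z$ be a standard Gaussian vector. If $F$ is 1-Lipschitz, then $\mathbb P(F(Z)>\mathbb EF(Z)+t)\le e^{-t^2/2}$. If $\|Y\|_{\rm HS}\le1$ and $t\ge1$, then $\mathbb P(|Z^\top YZ-\operatorname{tr}Y|>t)\le2e^{-ct}$ (Hanson–Wright; see Rudelson and Vershynin, 2013).

**(T2) Zaitsev's coupling** (Berthet and Mason, 2006, inequality (1.1)). Let $Y_i\in\mathbb R^m$ be independent and centered, with $|Y_i|\le M$. For each $t>0$, their sum can be coupled with a centered Gaussian vector $\Upsilon$ of the same covariance so that

$$
\mathbb P\Big(\Big|\sum_iY_i-\Upsilon\Big|>t\Big)\le C_1m^2\exp\Big(-\frac{C_2t}{m^2M}\Big),
$$

where $C_1,C_2>0$ are universal.

**(T3) Optional stopping.** For a Brownian motion $B$ and a stopping time $\tau\le1$, we have $\mathbb E e^{\zeta\cdot B_\tau-\tau|\zeta|^2/2}=1$. Equivalently, $\sqrt{1-\tau}\,Z+B_\tau\sim\gamma$ for an independent $Z\sim\gamma$.

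**(T4) Spherical harmonics** (Dai and Xu, 2013; Hobson, 1931). Let $k\ge3$, and let $\|\cdot\|_S$ be the $L^2$ norm for the uniform probability on the unit sphere.

- The homogeneous harmonic polynomials of degree $j$ form an absolutely irreducible representation $\mathcal H_j$ of $SO(k)$, of dimension $d_j\asymp(j+1)^{k-2}$.
- On the sphere, a product of harmonics of degrees $j,j'$ has components only in degrees $|j-j'|,\dots,j+j'$.
- A sum $P$ of harmonics of degree at most $J$ satisfies $\sup_{|\zeta|=1}P(\zeta)^2\le C(J+1)^{k-1}\|P\|_S^2$.
- Let $Z_j(b,\zeta)$ be the zonal harmonic, homogeneous of degree $j$ in each argument and normalized by $Z_j(\zeta,\zeta)=|\zeta|^{2j}$. For a unit vector $e$, $\|Z_j(e,\cdot)\|_S^2=1/d_j$.
- (Funk–Hecke.) For $U$ uniform on the sphere, $\iota_j(x):=\mathbb E[\exp(xU\cdot e)Z_j(U,e)]$ equals $\Gamma(k/2)(2/x)^{k/2-1}I_{k/2-1+j}(x)$. The Bessel recurrence gives $\iota_{j-1}=\iota_{j+1}+(k-2+2j)\,\iota_j/x$.
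- (Hobson.) For $Y\in\mathcal H_j$ and smooth $\psi$, $Y(\nabla)\,\psi(|b|^2/2)=\psi^{(j)}(|b|^2/2)\,Y(b)$.

## A.2 Formal theorems

**Theorem A.1 (Beyond the Monte Carlo rate).** *Put*

$$
\epsilon_N=\begin{cases}(\log N)^{27k}/N,&k\ge60,\\[2pt] N^{-1/2}\exp\big(-(\log N)^{2/5}\big),&1\le k<60.\end{cases}
$$

*For $N\ge N_0(k,r)$, there is a set of batches of probability at least $1-N^{-2}$, depending only on $N,k,r$, on which every problem satisfying (S) and (G) obeys*

$$
J^\star(\omega)\le\hat U_N(\omega)+\Lambda\epsilon_N-\mu(\omega,\rho_0)\qquad\text{for all }\omega\in\mathcal W.
$$

*Under coverage at radius $\rho_0$, the slack is nonnegative.*

One batch therefore serves all contexts, losses and generators with margin $r$, including those chosen after seeing it.

**Theorem A.2 (Explicit bound).** *Assume (S), and let $h_{\theta,\omega}$ be $L_yL_z$-Lipschitz for all $\theta\in\Theta_{\rho_0}$ and $\omega$. For all $N,k\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $\omega$ satisfies*

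$$
J^\star(\omega)\le\hat U_N(\omega)+L_yL_z\,\frac{\sqrt{2k(10/r)^k}+\sqrt{2\log(1/\delta)}}{\sqrt N}-\mu(\omega,\rho_0).
$$

For the lower bounds, take $G_{(A,b)}(z)=Az+b$ with the norm $\max\{\|A\|_{\rm op},|b|/\sqrt k\}$. Let $\hat\theta=\theta^\star=(I,0)$ and $\rho=r\in(0,1)$. Then $\Theta_\rho=\mathcal T_r$, and (S) holds with $\rho_0=0$ and $\mu(\omega,0)=0$.

**Proposition A.3 (Limits).** *In this model the following hold.*

1. *There is a fixed Lipschitz loss with $\mathcal W=[0,1]$ such that $\sup_\omega(J^\star-\hat U_N)\ge N^{-(1+r)^2-o(1)}$ with probability tending to one.*
2. *For $f(\omega,y)=y_1$, the event $J^\star>\hat U_N+N^{-1/2}-\mu(\omega,\rho)$ has a positive probability independent of $N$. The same holds if the parameter space is reduced to $\{\hat\theta\}$.*
3. *If $N\le\frac14(9r)^{-k}$, then for every batch some 1-Lipschitz $h$ has $\operatorname{gap}(h)\ge r\sqrt k/2$.*

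By part 1, no exponent above one works for all $r$. By part 2, the assumptions of Zhang and Li alone allow no rate faster than $N^{-1/2}$.

## A.3 Proof of Theorem A.1

Throughout, $N$ is large and $C,c>0$ depend only on $k,r$. Set

$$
L=\log N,\quad r_0=\frac r5,\quad s=\frac{r_0}{4\sqrt L},\quad a=\sqrt{1-s^2},\quad D=\Big\lceil\frac{100L}{s^2}\Big\rceil\asymp L^2,
$$

$$
n_0=\lfloor L^{0.98}\rfloor,\quad \ell_1=\lfloor L^{0.24}\rfloor,\quad \ell=4\ell_1,\quad \ell_0=\Big\lfloor\frac{\ell_1}{\log L}\Big\rfloor,\quad \kappa=\lfloor L^{1/(1000k^2)}\rfloor .
$$

A quantity is *negligible* if it is $O(L^{-p})$ for every fixed $p$. An event is *likely* if its complement has probability $O(N^{-3})$. We work on the intersection of a fixed number of likely events. Since $\gamma(|z|>4\sqrt L)\le N^{-6}$, we may take $\max_i|z_i|\le4\sqrt L$ as the first of them.

Let $\mathcal P$ be the space of polynomials in $\zeta\in\mathbb R^k$ of degree at most $D$, with orthonormal basis $\zeta^\alpha/\sqrt{\alpha!}$. Its dimension $m$ satisfies $L^2\le m\le CL^{2k}$. For a signed measure $\nu$, define

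$$
\mathcal B\nu(\zeta)=\int e^{\zeta\cdot z-|\zeta|^2/2}\,\nu(dz)=\sum_\alpha\nu(\mathrm{He}_\alpha)\frac{\zeta^\alpha}{\alpha!},
$$

where $\mathrm{He}_\alpha$ are the Hermite polynomials. Then $\mathcal B(\mathrm{He}_\alpha\gamma)=\zeta^\alpha$. We write $\equiv$ for equality of Taylor coefficients through degree $D$.

Rotations act orthogonally on $\mathcal P$ by $(RP)(\zeta)=P(R^{-1}\zeta)$. The image of $\nu$ under $z\mapsto tRz+b$ has transform

$$
e^{b\cdot\zeta-(1-t^2)|\zeta|^2/2}\,(R\,\mathcal B\nu)(t\zeta). \tag{A.2}
$$

For $k\ge60$, decompose $\mathcal P$ orthogonally into the spaces $\mathcal P_{n,j}=|\zeta|^{n-j}\mathcal H_j$, where $j\le n\le D$ and $n-j$ is even. We call $j$ the *angular degree*, and write $\Pi_{\le J}$ and $\Pi_{>J}$ for projections by angular degree. Let $\mathcal P^\circ$ be the sum of the $\mathcal P_{n,j}$ with $n>n_0$ or $j>\ell_1$.

For $k<60$, let $\mathcal P^\circ$ be the span of the monomials of degree greater than $n_0$. In both cases, a superscript $\circ$ denotes projection onto $\mathcal P^\circ$. Steps 3–5 treat $k\ge60$, and Step 6 replaces them for $k<60$.

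### Step 1. Making the error Gaussian

Let $\Psi(z)\in\mathcal P$ have coordinates $\mathrm{He}_\alpha(z)/\sqrt{\alpha!}$. Then $\gamma(\Psi\Psi^\top)=I$ and $\Psi(Rz)=R\Psi(z)$. The set $\mathcal S=\{\|\Psi\|\le\sqrt N/m^6\}$ is rotation invariant. Markov's inequality gives $\gamma(\mathcal S^c)\le m^{13}/N$.

Apply (T2) to

$$
Y_i=N^{-1/2}\big(\Psi(z_i)1_{\mathcal S}(z_i)-\gamma(\Psi1_{\mathcal S})\big),
$$

with $M=2m^{-6}$ and $t=m^{-2}$. We obtain a Gaussian vector $\Upsilon_1$ for which $\|\sum_iY_i-\Upsilon_1\|\le m^{-2}$ is likely.

Independently, let $\varphi$ be a standard Gaussian element of the subspace of $L^2(\gamma)$ spanned by the coordinates of $\Psi1_{\mathcal S^c}$. Then $\Upsilon_2=\gamma(\Psi\varphi)$ has covariance $\gamma(\Psi\Psi^\top1_{\mathcal S^c})$. Thus $\Upsilon=\Upsilon_1+\Upsilon_2$ has covariance $I-\gamma(\Psi1_{\mathcal S})\gamma(\Psi1_{\mathcal S})^\top$. The vector $\gamma(\Psi1_{\mathcal S})$ is rotation invariant, so $\Upsilon$ is standard Gaussian on the positive angular degrees.

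Define

$$
\nu_0=1_{\mathcal S}\hat\gamma_N+(1_{\mathcal S^c}+N^{-1/2}\varphi)\gamma,\qquad \Xi=\sum_iY_i+\Upsilon_2 .
$$

By (T1) and Chernoff's bound, it is likely that $\|\Upsilon\|\le2\sqrt m$, that $\|\varphi\|_{L^2(\gamma)}\le2\sqrt m$, and that at most $2m^{13}$ draws fall in $\mathcal S^c$. Using $\gamma(|\varphi|)\le\gamma(\mathcal S^c)^{1/2}\|\varphi\|_{L^2(\gamma)}$, we get

$$
\mathcal B\nu_0\equiv1+N^{-1/2}\Xi,\qquad\|\Xi-\Upsilon\|\le m^{-2},\qquad\|\nu_0-\hat\gamma_N\|\le5m^{13}/N. \tag{A.3}
$$

### Step 2. Removing low degrees

Let $|P|_1$ be the sum of the absolute values of the monomial coefficients of $P$. This norm is submultiplicative, and $|P|_1\le e^{k/2}\|P\|$ by Cauchy–Schwarz.

Let $q=\sum q_\alpha\zeta^\alpha$ be the Taylor polynomial of degree $n_0$ of

$$
\frac{1+N^{-1/2}\Xi^\circ}{1+N^{-1/2}\Xi}.
$$

The geometric series gives $|q-1|_1\le N^{-1/2+o(1)}$. Define $X\in\mathcal P$ by $q\,(1+N^{-1/2}\Xi)\equiv1+N^{-1/2}X$.

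Through degree $n_0$, $X$ agrees with $\Xi^\circ$. In degrees $n_0+1,\dots,D$, it agrees with $q\Xi$. For $|\alpha|\le n_0$, multiplication by $\zeta^\alpha$ followed by truncation has norm at most $D^{n_0/2}=N^{o(1)}$ on $\mathcal P$. Hence

$$
X\in\mathcal P^\circ,\qquad\|X-\Upsilon^\circ\|\le2m^{-2},\qquad\|X\|\le3\sqrt m. \tag{A.4}
$$

Put $w=\sum q_\alpha(a/s)^{|\alpha|}\mathrm{He}_\alpha$. Let $\nu_1$ be the image of $\nu_0\otimes(w\gamma)$ under $(z,u)\mapsto az+su$. Since $a^2+s^2=1$,

$$
\mathcal B\nu_1(\zeta)=\mathcal B\nu_0(a\zeta)\,q(a\zeta)\equiv1+N^{-1/2}X(a\zeta). \tag{A.5}
$$

For $|\alpha|\le n_0$ and $|u|\le4\sqrt L$, the identity $\mathrm{He}_\alpha(u)=\mathbb E(u+\mathrm iZ)^\alpha$ gives $|\mathrm{He}_\alpha(u)|\le(5\sqrt L)^{|\alpha|}$. The same bound holds for $\|\mathrm{He}_\alpha\|_{L^2(\gamma)}=\sqrt{\alpha!}$. Because $(5\sqrt L/s)^{n_0}=N^{o(1)}$,

$$
\sup_{|u|\le4\sqrt L}|w(u)-1|=o(1),\qquad\|w-1\|_{L^2(\gamma)}=o(1). \tag{A.6}
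$$

### Step 3. Admissible patterns

For a signed measure $\lambda$ on $SO(k)$, write $\lambda\star P=\int RP\,\lambda(dR)$. Densities are taken with respect to Haar probability. Fix two smooth probability densities, depending only on $k,r$:

- $\lambda_1$ is supported in $\{\|R-I\|_{\rm op}\le r_0\}$.
- $\lambda_0$ is supported in $\{\|R-I\|_{\rm op}\le3r_0\}$ and is at least $c$ on $\{\|R-I\|_{\rm op}\le2r_0\}$.

The Laplacian of $SO(k)$ acts on $\mathcal H_j$ as $-j(j+k-2)$. Integrating by parts shows that $\lambda_0\star$ has norm $O(j^{-p})$ on $\mathcal H_j$ for every $p$. So $\Pi_{>\kappa}(\lambda_0\star X)$ is negligible. Set

$$
\xi=\Pi_{\le\ell_1}(\lambda_0\star X),\qquad\xi'=\Pi_{\le\kappa}\xi .
$$

By (A.4), $\xi$ has only terms of degree greater than $n_0$. Since $\dim\Pi_{\le\kappa}\mathcal P\le CD\kappa^k\le L^{2.01}$, (T1) and (A.4) show that $\|\xi'\|\le L^{1.01}$ is likely.

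Let $t_0=(n_0/2)^{-1/2}$. Call $v$ *admissible* if, for some unit vector $e$,

$$
v(\zeta)=\sum_{i,j}c_{ij}\,|\zeta|^{-i-j}Z_j(e,\zeta)\,\xi(\zeta),\qquad\sum_{i,j}|c_{ij}|\,t_0^{\,i}\le3. \tag{A.7}
$$

The sum is over $j\in\{\ell,\ell+1\}$ and $0\le i\le\ell$ with $i+j$ even. Let $v'$ be the same expression with $\xi'$ in place of $\xi$.

**Lemma A.4.** *Every admissible $v$ belongs to $\mathcal P$ and has only angular degrees greater than $\ell_1$. Uniformly in $v$, we have $\|v'\|\le L^{-5.94}$, and $v-v'$ is negligible.*

*Proof.* Since $n_0-\ell_1\ge i+j$, the polynomial $|\zeta|^{i+j}$ divides $\xi$. The angular degrees of $v$ lie between $3\ell_1$ and $5\ell_1+1$ by (T4). This proves the first claim.

For $Y\in\mathcal H_j$,

$$
\big\||\zeta|^{n-j}Y\big\|^2=\frac{2^n\,\Gamma\big(\frac{n-j}2+1\big)\,\Gamma\big(\frac{n+j+k}2\big)}{\Gamma(k/2)}\,\|Y\|_S^2 .
$$

For $n=j$, this follows from $\mathcal B(Y\gamma)=Y$ and polar coordinates. The general case follows by induction, since multiplication by $|\zeta|^2$ is adjoint to the Laplacian and $\Delta(|\zeta|^{2p}Y)=2p(2p+2j+k-2)|\zeta|^{2p-2}Y$.

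By Stirling's formula, a homogeneous $P$ of degree $n$ with angular degrees at most $\sqrt n$ therefore satisfies

$$
\|P\|^2\asymp n!\,n^{(k-1)/2}\|P\|_S^2 .
$$

Now let $P$ be homogeneous of degree $n>n_0$, with angular degrees at most $J$, where $1\le J\le\ell_1$. The last comparison applies both to $P$ and to $|\zeta|^{-i-j}Z_j(e,\cdot)P$, which has degree $n-i$. Since $(n-i)!/n!\le t_0^{2i}$, (T4) gives

$$
\big\||\zeta|^{-i-j}Z_j(e,\cdot)P\big\|\le C\,t_0^{\,i}\,(J^{k-1}/d_j)^{1/2}\,\|P\|.
$$

Different $n$ have orthogonal images, so the bound extends to sums over $n$.

Take $J=\kappa$ for $\xi'$. Because $k\ge60$, we get $\|v'\|\le C\kappa^k\ell^{-29}L^{1.01}\le L^{-5.94}$. Taking $J=\ell_1$ for the negligible vector $\xi-\xi'$ proves the last claim. ∎

### Step 4. Producing the patterns by small rotations

**Lemma A.5.** *On a likely event, every admissible $v$ has a probability density $\lambda_v$, supported in $\{\|R-I\|_{\rm op}\le3r_0\}$ and affine in $v$, such that $\lambda_v\star X=\xi+v$.*

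*Proof.* **(a) A local filter.** We first construct a signed measure $\sigma$ on $\{\|R-I\|_{\rm op}\le r_0\}$ that acts on $\mathcal H_j$ as a scalar $\sigma_j$, with

$$
\|\sigma\|\le C\ell_0^{1/2},\qquad\sigma_j=0\ \ (j\le\ell_0),\qquad\sigma_j\ge\tfrac12\ \ (j>\ell_1). \tag{A.8}
$$

Let $K$ be the reproducing kernel at $0$ for polynomials of degree at most $2\ell_0$ in $L^2[-\sin(r_0/2),\sin(r_0/2)]$. Orthonormal Legendre polynomials are uniformly bounded at $0$, so $\|K\|_2^2\le C\ell_0$. Define the even function

$$
\mathsf k(\vartheta)=\tfrac12K(\sin(\vartheta/2))\cos(\vartheta/2)\,1_{|\vartheta|\le r_0}.
$$

For an integer $p$, $\cos p\vartheta$ is a polynomial of degree $2|p|$ in $\sin(\vartheta/2)$. Hence $\hat{\mathsf k}(p)=\int e^{\mathrm ip\vartheta}\mathsf k(\vartheta)\,d\vartheta$ equals $1$ for $|p|\le\ell_0$. By Parseval's identity, $\sum_p\hat{\mathsf k}(p)^2\le C\ell_0$.

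Let $R_\vartheta$ rotate the first coordinate plane by $\vartheta$. Let $\sigma$ be $\delta_I$ minus the image of $\mathsf k(\vartheta)\,d\vartheta\,dQ$ under $(\vartheta,Q)\mapsto QR_\vartheta Q^{-1}$.

On $\mathcal H_j$, the character $e^{\mathrm ip\vartheta}$ has multiplicity $\binom{j-|p|+k-3}{k-3}$ for $|p|\le j$. To see this, count monomials of degree $j$ in $\zeta_1\pm\mathrm i\zeta_2,\zeta_3,\dots,\zeta_k$, and subtract the count in degree $j-2$. By Schur's lemma, $1-\sigma_j$ is the average of $\hat{\mathsf k}(p)$ weighted by these multiplicities.

This average is $1$ for $j\le\ell_0$. Each weight is at most $C/j$, so Cauchy–Schwarz gives $|1-\sigma_j|\le C(\ell_0/j)^{1/2}$. This proves (A.8).

**(b) A small space of operators.** Let $V=\Pi_{>\ell_0}\mathcal P^\circ$, and let $X_V,\Upsilon_V$ be the projections onto $V$. This space is a sum of at most $(D+1)^2$ irreducible representations $V_i$. Each has dimension at least $d_*:=L^{13.9}$.

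Let $\mathcal A_p$ be the functions on $SO(k)$ given by polynomials of degree at most $p$ in the matrix entries. Let $\mathcal E_p$ be the operators $Y$ on $V$ for which $R\mapsto RYR^{-1}$ has entries in $\mathcal A_p$. These spaces are invariant under conjugation, and $\mathcal E_p\mathcal E_{p'}\subseteq\mathcal E_{p+p'}$.

Put $\mathcal A=\mathcal A_{\kappa^2}$ and $\mathcal E=\mathcal E_{\kappa^2}$. Then $\dim\mathcal A\le(\kappa^2+1)^{k^2}\le CL^{0.002}$. We claim that

$$
\dim\mathcal E\le L^{8.01},\qquad\|Y\|_{\rm op}^2\le\frac{\dim\mathcal A}{d_*}\|Y\|_{\rm HS}^2\quad(Y\in\mathcal E). \tag{A.9}
$$

The map $Y\mapsto(R\mapsto RYR^{-1})$ embeds $\mathcal E$ in the invariant vectors of $\bigoplus_{i,i'}\mathcal A\otimes V_i\otimes V_{i'}$. Suppose, by symmetry, that $\dim V_i\ge\dim V_{i'}$. The invariants of this summand have dimension equal to the multiplicity of $V_i$ in $\mathcal A\otimes V_{i'}$, which is at most $\dim\mathcal A$. So $\dim\mathcal E\le(D+1)^4\dim\mathcal A$, which gives the first bound.

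For the second, let $\|Y\|_{\rm HS}=1$. The conjugates of $Y$ span a space of dimension at most $\dim\mathcal A$. Extend $Y$ to an orthonormal basis $(Y_p)$ of that space. The operator $\sum_pY_pY_p^\top$ commutes with rotations, so each of its eigenvalues has multiplicity at least $d_*$. Its trace is at most $\dim\mathcal A$, and it dominates $YY^\top$. This proves (A.9).

**(c) The Gram operator.** Write $\Phi_\lambda(Y)=\int RYR^{-1}\lambda(R)\,dR$, and put $\mathcal G=\Phi_{\lambda_1}(X_VX_V^\top)$.

Extend $\lambda_1$ smoothly to a cube in $\mathbb R^{k\times k}$. Jackson's theorem gives $\chi\in\mathcal A_\kappa$ with $\|\chi-\lambda_1\|_\infty=O(\kappa^{-p})$ for every $p$, which is negligible. The space $\mathcal A_\kappa$ is invariant under translations and inversion. Hence $\Phi_\chi$ and its adjoint both take values in $\mathcal E_\kappa$. In particular, $\Phi_\chi=\Phi_\chi\Pi_{\mathcal E}$, where $\Pi_{\mathcal E}$ is the orthogonal projection.

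By (T1), it is likely that all coordinates of $\Pi_{\mathcal E}(\Upsilon_V\Upsilon_V^\top-I)$ in a fixed orthonormal basis are at most $CL$ in absolute value. Then (A.9) yields

$$
\|\Phi_\chi(\Upsilon_V\Upsilon_V^\top-I)\|_{\rm op}\le CL\Big(\frac{\dim\mathcal A\,\dim\mathcal E}{d_*}\Big)^{1/2}=o(1).
$$

Replacing $\chi$ by $\lambda_1$ changes this operator negligibly. Replacing $\Upsilon_V$ by $X_V$ changes it by $O(m^{-3/2})$, by (A.4). Thus $\|\mathcal G-I\|_{\rm op}=o(1)$.

Let $\Sigma$ act on $V$ as $1/\sigma_j$ in angular degrees $j>\ell_1$, and as zero otherwise. It lies in $\mathcal E_0$ and has norm at most $2$. The truncated Neumann series

$$
E=\sum_{p=0}^{\kappa}\big(I-\Phi_\chi(X_VX_V^\top)\big)^p\,\Sigma
$$

belongs to $\mathcal E$, has norm at most $4$, and differs negligibly from $\mathcal G^{-1}\Sigma$.

**(d) The density.** For admissible $v$, define

$$
y=v-\Pi_{>\ell_1}(\lambda_0\star X),\qquad g(R)=\langle RX_V,\mathcal G^{-1}\Sigma y\rangle,\qquad\lambda_v=\lambda_0+\sigma*(\lambda_1g).
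$$

The definition of $\mathcal G$ gives $(\lambda_1g)\star X_V=\Sigma y$. The vector $X-X_V$ has angular degrees at most $\ell_0$, which $\sigma$ annihilates. Since $y$ has only angular degrees above $\ell_1$,

$$
\lambda_v\star X=\lambda_0\star X+y=\xi+v .
$$

The total mass of $\lambda_v$ is one, because $\sigma_0=0$. The correction $\sigma*(\lambda_1g)$ is supported where $\lambda_0\ge c$. Positivity therefore follows once we show that $\|\sigma\|\,\|g\|_\infty\to0$ uniformly in $v$.

Let $F_0\subseteq V$ be spanned by the products $Z_j(e_1,\cdot)P$ of degree at most $D$, with $j\in\{\ell,\ell+1\}$ and $P\in\Pi_{\le\kappa}\mathcal P$. Let $F=\operatorname{span}(\mathcal EF_0)$. This space is deterministic, and $\dim F\le2L^{10.02}$.

The map $R\mapsto R\Upsilon_V$ is $D\|\Upsilon_V\|$-Lipschitz. Apply (T1) on a net of $SO(k)$ of mesh $1/(Dm)$, which has $L^{O(1)}$ points. Together with (A.4), this shows that it is likely that

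$$
\sup_R\|\Pi_FRX_V\|\le CL^{5.01}.
$$

Choose a rotation $Q$ with $Qe_1=e$. Then $v'\in QF_0$, and so $Ev'\in QF$. Up to a negligible term,

$$
|g(R)|\le|\langle RX_V,Ev'\rangle|\le4\,\|\Pi_FQ^{-1}RX_V\|\,\|v'\|\le CL^{-0.93}.
$$

Since $\|\sigma\|\le CL^{0.12}$, the product tends to zero. ∎

### Step 5. Cancelling the remaining error

Let $B$ be Brownian motion in $\mathbb R^k$. Put

$$
\tau=\min\{r_0,\ \inf\{t:|B_t|=r_0\}\},\qquad a_\tau=\sqrt{1-\tau}.
$$

We construct multipliers $M_b(\zeta)$ such that

$$
\mathbb E\big[e^{B_\tau\cdot\zeta}(1-M_{B_\tau}(\zeta))\ \big|\ \tau\big]=0\qquad(\zeta\ne0). \tag{A.10}
$$

**Spheres.** Define the Lommel-type polynomials

$$
A_{-1}=0,\qquad A_0=1,\qquad A_p(t)=(k-2+2p)\,t\,A_{p-1}(t)+A_{p-2}(t).
$$

Each $A_p$ has nonnegative coefficients, degree $p$ and the parity of $p$. Induction and (T4) give, for $x,t>0$,

$$
\iota_0(x)=A_\ell(1/x)\,\iota_\ell(x)+A_{\ell-1}(1/x)\,\iota_{\ell+1}(x),
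$$

$$
A_\ell(t)+A_{\ell-1}(t)\le\prod_{p=1}^\ell\big(1+(k-2+2p)t\big)\le e^{C\ell^2t}.
$$

For $b=\beta e$ with $\beta>0$ and $|e|=1$, set

$$
M_b^{\rm sph}(\zeta)=A_\ell\Big(\frac1{\beta|\zeta|}\Big)\frac{Z_\ell(e,\zeta)}{|\zeta|^\ell}+A_{\ell-1}\Big(\frac1{\beta|\zeta|}\Big)\frac{Z_{\ell+1}(e,\zeta)}{|\zeta|^{\ell+1}} .
$$

Then $e^{b\cdot\zeta}(1-M^{\rm sph}_b(\zeta))$ has mean zero on each sphere $|b|=\beta$.

**Near the origin.** Given a value $\tau<r_0$, $B_\tau$ is uniform on the sphere of radius $r_0$. Given $\tau=r_0$, its density $\phi$ is a normalized Dirichlet heat kernel. This density is positive, radial and real analytic in the open ball. Near $0$, therefore, $\phi(b)=\tilde\phi(|b|^2/2)$ with $\tilde\phi$ analytic.

Choose a Gevrey cutoff $\tilde\chi:\mathbb R\to[0,1]$ that equals one near $0$ and satisfies $\|\tilde\chi^{(p)}\|_\infty\le C^{p+1}(p!)^2$. Take its support compactly inside both $(-r_0^2/2,r_0^2/2)$ and the interval of analyticity. By Leibniz's rule, $\psi=\tilde\chi\tilde\phi$ satisfies $\|\psi^{(\ell)}\|_\infty\le(C\ell^2)^\ell$.

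We have $Z_\ell(\nabla_b,\zeta)e^{b\cdot\zeta}=|\zeta|^{2\ell}e^{b\cdot\zeta}$. Since $\ell$ is even, integration by parts and Hobson's formula give

$$
\int\psi(|b|^2/2)\,e^{b\cdot\zeta}\,db=\int\psi^{(\ell)}(|b|^2/2)\,\frac{Z_\ell(b,\zeta)}{|\zeta|^{2\ell}}\,e^{b\cdot\zeta}\,db .
$$

Together with the identity on spheres, this proves (A.10) for

$$
M_b(\zeta)=\big(1-\tilde\chi(|b|^2/2)\big)M_b^{\rm sph}(\zeta)+\frac{\psi^{(\ell)}(|b|^2/2)}{\phi(b)}\,\frac{Z_\ell(b,\zeta)}{|\zeta|^{2\ell}},
$$

where the last term is zero outside the support of the cutoff.

**Cancellation.** Put

$$
v_{\tau,b}(\zeta)=-M_b\big(\zeta/(aa_\tau)\big)\,\xi(\zeta).
$$

This has the form (A.7). The first term of $M_b$ is present only for $|b|\ge c$, and the second only where $\phi(b)\ge c$. Also $aa_\tau\le1$ and $\ell^2t_0=O(L^{-0.01})$. Hence

$$
\sum|c_{ij}|\,t_0^{\,i}\le e^{C\ell^2t_0}+C(C\ell^2t_0)^\ell\le3,
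$$

so $v_{\tau,b}$ is admissible.

Draw $(\tau,B_\tau)$, then draw $R$ from $\lambda_v$ with $v=v_{\tau,B_\tau}$. Let $T_1z=a_\tau Rz+B_\tau$, and let $\nu_2$ be the average image of $\nu_1$ under $T_1$. By (A.2), (A.5), Lemma A.5 and (T3),

$$
\begin{aligned}
\mathcal B\nu_2(\zeta)&\equiv\mathbb E\Big[e^{B_\tau\cdot\zeta-\tau|\zeta|^2/2}\Big(1+N^{-1/2}(\xi+v_{\tau,B_\tau})(aa_\tau\zeta)\Big)\Big]\\
&=1+N^{-1/2}\,\mathbb E\Big[e^{-\tau|\zeta|^2/2}\,\xi(aa_\tau\zeta)\,e^{B_\tau\cdot\zeta}\big(1-M_{B_\tau}(\zeta)\big)\Big].
\end{aligned}
$$

The last expectation vanishes by (A.10). Thus, with $\Delta_N=0$,

$$
|\nu_2(P)-\gamma(P)|\le\Delta_N\|P\|_{L^2(\gamma)}\qquad\text{for all polynomials }P\text{ of degree at most }D. \tag{A.11}
$$

### Step 6. The case $k<60$

Take $\eta=L^{-0.49}$, $\tau=\min\{\eta,\inf\{t:|B_t|=r_0\}\}$ and $T_1z=\sqrt{1-\tau}\,z+B_\tau$. Define $\nu_2$ as before. Let

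$$
\mathcal KP(z)=\mathbb EP(T_1z),\qquad\mathcal OP(z)=\mathbb EP(\sqrt{1-\eta}\,z+B_\eta).
$$

Both random maps preserve $\gamma$, and they agree unless $\tau<\eta$. Cauchy–Schwarz and the reflection principle give

$$
\|\mathcal K-\mathcal O\|_{L^2(\gamma)\to L^2(\gamma)}\le2\,\mathbb P(\tau<\eta)^{1/2}\le Ce^{-c/\eta}.
$$

The operator $\mathcal O$ multiplies Hermite components of degree $n$ by $(1-\eta)^{n/2}$. So the Hermite components of $\mathcal KP$ above degree $n_0$ have total norm at most $Ce^{-cL^{0.49}}\|P\|_{L^2(\gamma)}$.

The operator $\mathcal K$ does not raise degrees. By (A.4) and (A.5), only those components contribute to $\nu_2(P)-\gamma(P)=(\nu_1-\gamma)(\mathcal KP)$. Hence (A.11) holds with

$$
\Delta_N=C\sqrt{m/N}\,e^{-cL^{0.49}}.
$$

### Step 7. From polynomials to losses

Let $h$ be Borel, with $|h|\le1$ and $\gamma(h)=0$. Put $h_1(y)=\mathbb Eh(ay+sZ)$, so that $\gamma(h_1)=0$.

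With $s_1=s/\sqrt{4a^2+s^2}\ge s/2$ and $a_1=\sqrt{1-s_1^2}$, we can write $h_1(2x)=\mathbb E\tilde h(a_1x+s_1Z)$, where $\tilde h$ is a rescaling of $h$. In the orthonormal Hermite basis $(H_\alpha)$, therefore,

$$
h_1(2x)=\sum_\alpha a_1^{|\alpha|}c_\alpha H_\alpha(x),\qquad\sum_\alpha c_\alpha^2\le1 .
$$

Mehler's formula gives

$$
\sum_\alpha a_1^{|\alpha|}H_\alpha(x)^2=s_1^{-k}e^{a_1|x|^2/(1+a_1)}\le s_1^{-k}e^{|x|^2/2}.
$$

By Cauchy–Schwarz, the terms with $|\alpha|>D$ contribute at most $a_1^{D/2}s_1^{-k/2}e^{|x|^2/4}$ in absolute value. Also $a_1^{D/2}\le e^{-s^2D/16}\le N^{-6.25}$. So there is a polynomial $P$ of degree at most $D$ with

$$
|h_1(y)-P(y)|\le N^{-6}e^{|y|^2/16},\qquad\|P\|_{L^2(\gamma)}\le2 .
$$

Next, $|T_1(az+su)|\le|z|+s|u|+r_0$. The bound on $\max_i|z_i|$, and Cauchy–Schwarz for $\varphi$ and $w$, give

$$
\int e^{|y|^2/16}\,d|\nu_2|\le C\int e^{3|z|^2/16}\,d|\nu_0|\int e^{3s^2|u|^2/16}\,|w|\,d\gamma\le CN^3 .
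$$

With (A.11), we conclude that $|\nu_2(h_1)|\le2\Delta_N+CN^{-3}$.

By construction, $\nu_2(h_1)=\int\nu_0(h\circ T)\,d\pi$, where

$$
Tz=a\,T_1(az+su)+su',\qquad\pi=\operatorname{Law}(T_1)\otimes(w\gamma)(du)\otimes\gamma(du').
$$

By (A.6), $\|\pi\|\le2$. On the set $\{|u|,|u'|\le4\sqrt L\}$, the measure $\pi$ is positive and has mass at least $1/2$. Its total variation outside this set is at most $CN^{-3}$.

On the same set, the linear part of $T$ is within $s^2+4r_0\le r$ of $I$, and its shift has length at most $3r_0$. So $T\in\mathcal T_r$. Restrict $\pi$ to this set, normalize it, and replace $\nu_0$ by $\hat\gamma_N$ using (A.3). Since a supremum is at least an average,

$$
\operatorname{gap}(h)\le C\big(\Delta_N+m^{13}/N\big). \tag{A.12}
$$

None of the likely events depends on $h$.

Finally, suppose only that $|h(z)|\le1+|z|^2$. All points $Tz_i$ with $T\in\mathcal T_r$ lie in the ball of radius $9\sqrt L$. Setting $h$ to zero outside this ball changes its gap by at most $N^{-2}$. After centering, the truncated function is bounded by $CL$. Therefore (A.12) gives

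$$
\operatorname{gap}(h)\le CL\big(\Delta_N+L^{26k}/N\big)\le\epsilon_N .
$$

This conclusion involves only the batch. It therefore holds for every batch under which the likely events jointly have positive conditional probability. Such batches have probability at least $1-O(N^{-3})\ge1-N^{-2}$. The theorem follows from (G) and (A.1). ∎

## A.4 Proof of Theorem A.2

Start in dimension one. Let $\eta=r^2/8$, and let $\varrho$ be uniform on $[r/2,r]$ and independent of $B$. Let $\tau$ be the minimum of $\eta$ and the exit time of $B$ from $(-\varrho,\varrho)$. By (T3), the random map $z\mapsto\sqrt{1-\tau}\,z+B_\tau$ preserves $\mathcal N(0,1)$.

On $\{\tau=\eta\}$, the subprobability density of $B_\tau$ is at most $(2\pi\eta)^{-1/2}$. On $\{\tau<\eta\}$, the density of exit at $b$ is bounded by the first-passage density to $b$. Averaging over $\varrho$, the pair $(\tau,B_\tau)$ has density at most

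$$
\frac2r\,\frac{|b|\,e^{-b^2/(2t)}}{\sqrt{2\pi}\,t^{3/2}}\,1_{r/2\le|b|\le r}\le\frac{2e^{-\eta/t}}{\sqrt{2\pi}\,t^{3/2}} .
$$

Since $\int_0^\eta t^{-3/2}e^{-\eta/t}dt\le1/(e\sqrt\eta)$, the transition density of the map is at most $p_0=(1+2/e)/\sqrt{2\pi\eta}$. Note that $\sqrt{8\pi}\,p_0\le10/r$.

Apply independent copies to the $k$ coordinates. This gives a random $T\in\mathcal T_r$ that preserves $\gamma$, with transition density $p(y\mid z)\le p_0^k$. Write $\gamma(y)$ for the Gaussian density, and put $\hat p(y)=N^{-1}\sum_ip(y\mid z_i)$. Then $\hat p(y)$ has mean $\gamma(y)$ and variance at most $p_0^k\gamma(y)/N$.

Let $S_N$ be the supremum of $\gamma(h)-N^{-1}\sum_i\mathbb E_Th(Tz_i)$ over 1-Lipschitz $h$. We may assume $h(0)=0$, so that $|h(y)|\le|y|$. The function $\sqrt{\gamma(y)}$ is $(8\pi)^{k/4}$ times the density of $\mathcal N(0,2I)$. Hence

$$
\mathbb ES_N\le\int|y|\sqrt{\frac{p_0^k\,\gamma(y)}N}\,dy\le\sqrt{\frac{2k(10/r)^k}{N}} .
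$$

Each realization of $T$ is 1-Lipschitz, so $S_N$ is an $N^{-1/2}$-Lipschitz function of the batch. By (T1), $S_N\le\mathbb ES_N+\sqrt{2\log(1/\delta)/N}$ with probability at least $1-\delta$. Since $\operatorname{gap}(h)\le S_N$ for every 1-Lipschitz $h$, (A.1) completes the proof. ∎

## A.5 Proof of Proposition A.3

**Part 1.** Take $f(\omega,y)=\omega^2\min\{1,(y_1-1/\omega)_+\}$, with $f(0,\cdot)=0$. This loss is 1-Lipschitz in $y$ and 3-Lipschitz in $\omega$.

With probability tending to one, $\max_i|z_i|\le(1+o(1))\sqrt{2\log N}$. So there is a deterministic sequence with $1/\omega_N=(1+r+o(1))\sqrt{2\log N}$ for which $\hat U_N(\omega_N)=0$ with probability tending to one. On the other hand,

$$
J^\star(\omega_N)\ge\omega_N^2\,\mathbb P(Z_1\ge1+1/\omega_N)=N^{-(1+r)^2-o(1)} .
$$

**Part 2.** Let $\bar z$ be the batch mean. Then $J^\star=0$, $\mu(\omega,\rho)=r\sqrt k$, and $\hat U_N=\bar z_1+r|\bar z|+r\sqrt k$. The event has probability $\mathbb P(-Z_1-r|Z|>1)$, which is positive because $r<1$. With a single parameter, its probability is $\mathbb P(-Z_1>1)$.

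**Part 3.** The hypothesis forces $r<1/9$. Let $h$ be the distance to the compact set $\{Tz_i:T\in\mathcal T_r,\ i\le N\}$. Then $\operatorname{gap}(h)=\gamma(h)$.

Suppose $|y|\le2\sqrt k$ and $h(y)\le r\sqrt k$. For some $i$,

$$
|y-z_i|\le r|z_i|+2r\sqrt k\le r|y-z_i|+4r\sqrt k,
$$

so $|y-z_i|\le5r\sqrt k$. The unit ball has volume at most $(2\pi e/k)^{k/2}$. A ball of radius $5r\sqrt k$ therefore has Gaussian measure at most $(5\sqrt e\,r)^k\le(9r)^k$.

Since $\gamma(|y|>2\sqrt k)\le1/4$, we obtain $\gamma(h>r\sqrt k)\ge3/4-N(9r)^k\ge1/2$. Hence $\operatorname{gap}(h)\ge r\sqrt k/2$. ∎
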